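# Concealability Enforcement by Publicly Known Deterministic Strategies: A Trichotomy for Defensive Functions With a Protected Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the concealment of secret events in a partially observed finite automaton when the eavesdropper may know how its observations are edited. A defensive function lists the deletions, replacements, and single-event insertions permitted at each event; leaving an event unchanged is always permitted. We ask whether some deterministic causal strategy conceals the secret both from an eavesdropper that is unaware of the strategy and from one that knows it. We classify this problem for every fixed defensive function with at least one protected event, that is, an event that is neither edited nor produced by editing. If the permitted edits are closed under composition, or are only duplications, the problem is decidable in exponential time. Otherwise, it is Ackermann-complete if no event can be deleted, and undecidable if some event can. The same classification holds for finite-state strategies. The upper bounds do not need the protected event.

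## I. Introduction

A privacy mechanism should remain effective after its design becomes known. In discrete event systems, one standard mechanism edits the observations of a system before they reach an eavesdropper. Wu and Lafortune [1] used insertions for this purpose. Duan, Hadjicostis, and Li [2] considered the concealment of secret events by a *defensive function* with constrained deletions, insertions, and replacements. They obtained one necessary and one sufficient condition for enforceability, assuming that the eavesdropper is unaware of the editing. Later work on incomparable observations also assumes that the edit function is unknown to the intruder [3].

The closest results without this assumption concern *public–private* enforcement of opacity, where one strategy must succeed whether or not it is known. Ji, Wu, and Lafortune [4] showed that, for unconstrained insertions, private enforceability implies public–private enforceability. Ji and Lafortune [5] proposed a game-based synthesis algorithm for deterministic edit functions under state-based constraints. Ji, Yin, and Lafortune [6] turned to nondeterministic edit functions. These methods work on finite structures built from state estimates. To our knowledge, it has not been determined whether the existence of a deterministic public–private strategy is decidable under constraints such as those of [2].

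We show that state estimates are inadequate for this question. A deterministic strategy gives each history only one output. An innocent history that serves as the alibi for one output is therefore unavailable for another, so the *number* of histories behind an output matters. These numbers behave like counters. Chatterjee and Doyen [7] found a related counting effect for pure strategies in stochastic games.

Our contributions, all for deterministic strategies and the edit operations of [2], are the following.

(i) If the permitted edits are closed under composition, publishing the strategy costs nothing: whenever an unaware eavesdropper can be defeated, a single finite-state strategy defeats both kinds. If only duplications are permitted, editing is useless against an aware eavesdropper.

(ii) If deletions are not permitted, the problem is decidable in Ackermannian time, and finite-state strategies suffice.

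(iii) For *every* defensive function outside (i) that has a protected event, the problem is Ackermann-complete without deletions and undecidable with them. Hence no primitive recursive algorithm, such as a fixed number of nested observer constructions, decides it. The constraints in the running example of [2] already fall in the undecidable case.

## II. Preliminaries

### A. System Model

We write $\varepsilon$ for the empty word and $\operatorname{pref}(W)$ for the set of prefixes of words in $W$. A system is a nondeterministic finite automaton $G=(X,E,f,x_0)$ with observable events $E_o\subseteq E$, natural projection $P$, and an unobservable secret event $s$. As in [2], $G$ is live and has no unobservable cycle. Let

$$L=P(L(G)),\qquad N=P(\{\lambda\in L(G)\mid s\text{ does not occur in }\lambda\}).$$

Words of $L$ are called *histories*. Those in $N$ are *innocent*, and the others are *revealing*. The system is *concealable* if $L=N$.

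We use the diagnoser of [2], completed by the empty state. It is a deterministic automaton $(Q,E_o,\delta,q_0)$ with $|Q|\le 4^{|X|}$. Write $[u]=\delta(q_0,u)$. Then $u\in L$ if and only if $[u]\ne\emptyset$, and $[u]$ also determines whether $u\in N$. The states $[u]$ with $u\in N$ are called innocent.

**Lemma 1.** Let $N\subseteq L\subseteq E_o^*$ be nonempty prefix-closed regular languages such that every word of $L$ has a proper extension in $L$. One can construct a deterministic system with these two languages whose only unobservable event is $s$.

*Proof:* Take an accessible partial deterministic automaton that generates $L$ and whose state determines membership in $N$. For each innocent state $q$ with transitions to non-innocent states, move these transitions to a new source state $\hat q$, and add an $s$-transition from $q$ to $\hat q$. The result is live and has no unobservable cycle. Its observations form $L$, and those of its $s$-free executions form $N$. ⋄

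### B. Defensive Functions

A *defensive function* $D$ assigns to each $t\in E_o$ a set of *actions* with

$$t\in D(t)\subseteq\{\varepsilon\}\cup E_o\cup E_ot .$$

The action $\varepsilon$ is a deletion, an action $e\ne t$ in $E_o$ is a replacement, and an action $et$ is an insertion. We write $t_1\cdots t_n\to w$ if $w\in D(t_1)\cdots D(t_n)$.

A *strategy* on a prefix-closed language is a map $g$ with $g(\varepsilon)=\varepsilon$ and $g(ut)\in g(u)D(t)$. Strategies are thus deterministic and causal. A strategy is *finite-state* if a deterministic finite transducer computes it. The *residual* of $g$ after $u$ is the strategy $g'$ defined by $g(uv)=g(u)g'(v)$.

**Definition 1.**

1. $D$ is *transitive* if it has no insertions and $D(e)\subseteq D(t)$ whenever $e\in D(t)\cap E_o$.
2. $D$ is *inert* if $D(t)\subseteq\{t,tt\}$ for all $t$.
3. An event $t$ is *protected* if $D(t)=\{t\}$ and $t$ occurs in no action of another event.

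Transitivity says exactly that $\to$ is closed under composition. An insertion excludes this, since it gives $t\to et\to eet$ while $t\not\to eet$.

We will often use the fact that editing preserves the sequence of protected letters in a word and acts separately on the segments between them.

### C. Counter Machines and Complexity

Let $\mathrm{Ack}$ be the Ackermann function. The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(\rho(n))$ for some primitive recursive $\rho$. Hardness refers to primitive recursive many-one reductions, and a hard problem has no primitive recursive algorithm [8].

**Fact 1** ([9]; see also [8])**.** For each fixed $r$ there is a primitive recursive $\rho$ with the following property. Let $m_0,m_1,\ldots$ be a sequence in $\mathbb N^k$ in which the entries of $m_i$ are at most $r^i$, and in which no $i<j$ satisfy $m_i\le m_j$ componentwise. Then its length is at most $\mathrm{Ack}(\rho(k))$.

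A *reset machine* has finitely many locations, an initial location $\ell_0$, counters $1,\ldots,k$ over $\mathbb N$, and a finite set $\Delta$ of transitions. Each transition increments one counter, decrements one positive counter, or resets one counter to zero. An *$n$-run* is an infinite run from $\ell_0$ in which counter 1 starts at $n$ and the others start at zero. It is *periodic* if its sequence of configurations and transitions is periodic.

**Fact 2** ([10]; see also [8])**.** Deciding whether a reset machine has a $0$-run is ACKERMANN-hard.

The next lemma is essentially due to Mayr [11]. We include a proof of the form that we need.

**Lemma 2.** From a deterministic two-counter machine $M_0$ with zero tests, one can compute a reset machine $M$ with the following properties. If $M_0$ halts from zero counters, then $M$ has a periodic $n$-run for some $n$. Otherwise, $M$ has no $n$-run for any $n$.

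*Proof:* The counters of $M$ are a budget $b$ (counter 1), a step counter $c_0$, and the counters $c_1,c_2$ of $M_0$. To *move a unit* means to decrement one counter and then increment another.

To simulate a step of $M_0$, the machine first moves a unit from $b$ to $c_0$. An increment of $c_i$ then moves a unit from $b$ to $c_i$. A test-and-decrement either moves a unit from $c_i$ to $b$ and takes the nonzero branch, or resets $c_i$ and takes the zero branch. At the halting location, $M$ moves any number of units from $c_0,c_1,c_2$ to $b$, resets these three counters, and restarts.

If $M_0$ halts, a sufficiently large budget lets $M$ return to its initial configuration.

Conversely, consider an $n$-run. The sum of the counters, measured between moves, never increases. Each simulation therefore has at most $n$ steps and each clean-up at most $n$ moves, so there are infinitely many restarts. The sum is eventually constant, and from then on only zero counters are reset. Any simulation started after that point is exact and reaches the halting location. ⋄

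## III. Public Concealability Enforcement Formulation

### A. Public $C$-Enforceability

**Definition 2.** A strategy $g$ on $L$ is *$C$-enforcing* if $g(L)\subseteq N$. It is *publicly $C$-enforcing* if, in addition, $g(L)=g(N)$. The system is *(publicly) $C$-enforceable* if such a strategy exists.

The first condition is our causal formulation of the requirement in [2]: every output looks innocent to an eavesdropper that believes it to be unedited. The second condition concerns an eavesdropper that knows $g$. It says that each history $u$ has a *cover*, meaning an innocent history $v$ with $g(v)=g(u)$. The two conditions are the counterparts for secret events of private and public safety [4]–[6].

### B. Comparison between the Two Notions

**Example 1.** Let $D(a)=\{a,b\}$, $D(b)=\{b,c\}$, $D(c)=\{c\}$, and $D(d)=\{d\}$. Consider a system with

$$N=\operatorname{pref}(bb^*\cup cb^*\cup cd^*),\qquad L=N\cup ab^*\cup bd^*.$$

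A $C$-enforcing strategy must replace an initial $a$ by $b$, because $a\notin N$. It must replace an initial $b$ by $c$, because $bd\notin N$. Making just these two replacements is $C$-enforcing. However, the output $b$ then comes only from the revealing history $a$. The system is therefore $C$-enforceable but not publicly $C$-enforceable. ⋄

### C. Problem Statement

**Problem 1.** Fix $E_o$ and a defensive function $D$. Given a system $G$ with observable events $E_o$, decide whether $G$ is publicly $C$-enforceable.

## IV. Verification of Public $C$-Enforceability

This section proves the upper bounds. No protected event is assumed.

### A. Transitive and Inert Defensive Functions

For transitive $D$, we construct a strategy that leaves its own outputs unchanged, so that each output is its own cover. The preference for unedited events follows the greedy idea of [4].

**Theorem 1.** If $D$ is transitive, then $G$ is publicly $C$-enforceable if and only if it is $C$-enforceable. If $D$ is inert, then $G$ is publicly $C$-enforceable if and only if it is concealable. In both cases, finite-state strategies suffice and Problem 1 is decidable in exponential time.

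*Proof:* Let $D$ be transitive. Let $\preceq$ be the largest relation on nonempty diagnoser states such that $q\preceq p$ implies the following:

- $p$ is innocent;
- whenever $\delta(q,t)\neq\emptyset$, some $o\in D(t)$ satisfies $\delta(q,t)\preceq\delta(p,o)$.

It is computable in time polynomial in $|Q|$ by repeatedly removing violating pairs. If $g$ is $C$-enforcing, the pairs $([u],[g(u)])$ with $u\in L$ form such a relation, so $q_0\preceq q_0$. It remains to obtain a finite-state publicly $C$-enforcing strategy from $q_0\preceq q_0$.

The relation $\preceq$ is transitive. Indeed, let $q\preceq p\preceq p'$, and let $p$ answer the event $t$ at $q$ by $o$. If $o=\varepsilon$, then $p'$ also answers by $\varepsilon$. Otherwise, $p'$ uses its answer to the event $o$ at $p$, which lies in $D(o)\subseteq D(t)$. Hence the composition of $\preceq$ with itself satisfies both conditions.

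Call $p$ *stable* if $p\preceq p$. Suppose that $q\preceq p$, that $p$ is stable, and that $\delta(q,t)\ne\emptyset$. We claim that some $o\in D(t)$ satisfies

$$\delta(q,t)\preceq\delta(p,o)\quad\text{and}\quad\delta(p,o)\text{ is stable}.\tag{1}$$

Choose $o_1\in D(t)$ with $\delta(q,t)\preceq\delta(p,o_1)$. While $o_i\neq\varepsilon$, use $p\preceq p$ to choose $o_{i+1}\in D(o_i)\subseteq D(t)$ with $\delta(p,o_i)\preceq\delta(p,o_{i+1})$. Either some $o_i$ is $\varepsilon$, or some $o_i$ repeats. By transitivity, that $o_i$ satisfies (1).

Now define $g$ by maintaining the pair $(q,p)=([u],[g(u)])$ and always choosing an action that satisfies (1). If $q=p$ and $\delta(p,t)$ is stable, choose $o=t$. This strategy has at most $|Q|^2$ states.

Let $w=g(u)$. Actions have length at most one, so every prefix of $w$ is an output and leads to a stable state. Thus $w\in N$, and induction along $w$ gives $g(w)=w$. Hence $w$ covers $u$.

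Finally, let $D$ be inert. Every action for $t$ begins with $t$. If one history is a proper prefix of another, their outputs have different lengths. If two histories diverge after a common prefix $u$, their outputs diverge right after $g(u)$. Every strategy is therefore injective, and $g(L)=g(N)$ forces $L=N$. If $L=N$, the identity strategy works. This equality can be checked on the diagnoser. ⋄

### B. Defensive Functions without Deletions

We next fold an arbitrary strategy into a finite one. Cutting a tree at dominated nodes is a standard technique for well-structured systems [12]. Here the tree consists of outputs, and each node records how many histories produce it.

**Theorem 2.** If $D$ has no deletions, every publicly $C$-enforceable system has a finite-state publicly $C$-enforcing strategy, and Problem 1 belongs to ACKERMANN.

*Proof:* Let $g$ be publicly $C$-enforcing. For $w\in E_o^*$, let $H(w)$ be the set of prefix-minimal histories $u$ such that $w$ is a prefix of $g(u)$. In particular, $H(\varepsilon)=\{\varepsilon\}$. Since there are no deletions, $H(w)$ contains every $u$ with $g(u)=w$, and its members have length at most $|w|$. Thus $|H(w)|\le(|E_o|+1)^{|w|}$.

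For $u\in H(w)$, write $g(u)=wo$, where $|o|\le1$. The *type* of $u$ at $w$ is $([u],o)$. We call $u$ *idle* if $o=\varepsilon$, and otherwise we say that $o$ is *pending*.

*Step 1: A finite tree.* Write $w\sqsubseteq w'$ if $[w]=[w']$ and there is a type-preserving surjection from $H(w')$ onto $H(w)$. Associate with $w$ a vector that lists

- the number of members of $H(w)$ of each type;
- for each type, a bit indicating that it is absent from $H(w)$;
- for each $q\in Q$, a bit indicating that $[w]=q$.

Then $w\sqsubseteq w'$ holds exactly when the vector of $w$ is at most that of $w'$. The dimension is $k=2|Q|(|E_o|+1)+|Q|$.

Let $T$ be the set of words that have no two prefixes $w_1,w_2$ with $|w_1|<|w_2|$ and $w_1\sqsubseteq w_2$. This set is prefix-closed and contains $\varepsilon$. By Fact 1, its words have length at most $\mathrm{Ack}(\rho(k))$.

For $w\in T$ and $e\in E_o$, put $w\circ e=we$ if $we\in T$. Otherwise, let $w\circ e$ be a prefix of $w$ with $w\circ e\sqsubseteq we$. In both cases, fix a type-preserving surjection

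$$\varphi_{w,e}:H(we)\to H(w\circ e).$$

Extending $\circ$ to words, we have $[\varepsilon\circ z]=[z]$ for all $z$.

*Step 2: A transducer.* Its states are the pairs $(w,u)$ with $w\in T$ and $u\in H(w)$. It starts at $(\varepsilon,\varepsilon)$ and has two kinds of move.

- Suppose that $u$ is idle and the input is $t$, with $ut\in L$. Let $e$ be the first letter of the action of $g$ on this $t$, so that $ut\in H(we)$. The transducer emits $e$ and moves to $(w\circ e,\varphi_{w,e}(ut))$.
- Suppose that $e$ is pending at $u$, so that $u\in H(we)$. Without reading, the transducer emits $e$ and moves to $(w\circ e,\varphi_{w,e}(u))$.

Since types are preserved, each input $t$ is answered by a complete action in $D(t)$, after which the state is idle. Moreover, after reading $v$ and emitting $z$, the transducer is in a state $(\varepsilon\circ z,u)$ with $[u]=[v]$. It therefore defines a finite-state strategy $g'$ on $L$.

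*Step 3: Correctness.* We first show that, for every $z$ and every $u\in H(\varepsilon\circ z)$, some computation emits exactly $z$ and ends in $(\varepsilon\circ z,u)$. This is clear for $z=\varepsilon$.

For the induction step, let $w=\varepsilon\circ z$ and $u\in H(w\circ e)$. Choose $u'\in H(we)$ with $\varphi_{w,e}(u')=u$, and write $u'=u''t$. If $g(u'')=w$, then $u''$ is idle at $w$, and the first kind of move leads from $(w,u'')$ to $(w\circ e,u)$. Otherwise, $u'\in H(w)$ with $e$ pending, and the second kind of move leads there from $(w,u')$. In either case, the induction hypothesis supplies the rest of the computation.

Now let $z=g'(v)$, and let $(w,u)$ be the idle state reached after $v$. Then $[z]=[w]=[g(u)]$, so $z\in N$. Let $u_1$ be a cover of $u$ under $g$. It is an idle member of $H(w)$. By the preceding claim, some history $v_1$ satisfies $g'(v_1)=z$ and $[v_1]=[u_1]$. This $v_1$ is innocent and covers $v$.

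*Step 4: Decision procedure.* For a finite-state strategy $g'$, the languages $g'(L)$ and $g'(N)$ are effectively regular, so Definition 2 can be tested in elementary time. The transducer above has size elementary in $\mathrm{Ack}(\rho(k))$. Testing all transducers up to that size places Problem 1 in ACKERMANN. ⋄

## V. Hardness of Public $C$-Enforceability

Until Section V-E, $D$ is neither transitive nor inert and has a protected event $\bullet$. Let $\Sigma=E_o\setminus\{\bullet\}$. We first work over $\Sigma$ together with four protected *markers* $\sharp,\flat,\natural,\top$, which are eliminated at the end. Put $\Omega=(\Sigma\cup\{\sharp,\flat,\natural\})^*$.

### A. Histories as Counters

Fix a reset machine $M$. We begin with an auxiliary constraint $R$ that maps letters to letters. Its output alphabet is $\Gamma=\Delta\cup\{\mathsf{go},\mathsf{test}\}$, and its input alphabet is $\Gamma\cup\{?,\mathsf{new},\mathsf{pay}\}$. It is given by $R(c)=\{c\}$ for $c\in\Gamma$ and

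$$R(?)=\Delta,\qquad R(\mathsf{new})=\{\mathsf{go}\},\qquad R(\mathsf{pay})=\{\mathsf{go},\mathsf{test}\}.$$

Strategies for $R$ are defined as for $D$. The histories that need covers will be those of

$$Y=\operatorname{pref}\big((?\,\mathsf{go})^*\,?\,\mathsf{test}\big).$$

The covers come from a graph whose vertices are $\mathrm{end}$ and the pairs $(\ell,i)$, where $\ell$ is a location and $0\le i\le k$. Each transition $\tau$ from $\ell$ to $\ell'$ contributes the following edges, where $i\ge1$.

| Source | Label | Target | Condition |
|---|---|---|---|
| $(\ell,0)$ | $\tau\,\mathsf{go}$ | $(\ell',0)$ | always |
| $(\ell,0)$ | $\tau\,\mathsf{new}$ | $(\ell',i)$ | $\tau$ increments $i$ |
| $(\ell,0)$ | $\tau\,\mathsf{test}$ | $\mathrm{end}$ | $\tau$ is not a decrement |
| $(\ell,i)$ | $\tau\,\mathsf{pay}$ | $(\ell',i)$ | $\tau$ decrements $i$ |
| $(\ell,i)$ | $\tau\,\mathsf{go}$ | $(\ell',i)$ | $\tau$ neither decrements nor resets $i$ |

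For $i=0,1$, let $Z_i$ be the prefix closure of the labels of paths from $(\ell_0,i)$. An *$n$-solution* consists of $R$-strategies on $Y$, on $Z_0$, and on each of $n$ separate copies of $Z_1$, such that every output on $Y$ is also an output on one of the other $n+1$ languages.

**Lemma 3.** An $n$-solution exists if and only if $M$ has an $n$-run. A periodic run gives finite-state strategies.

*Proof:* Consider any strategies on these languages. Let $\tau_j$ be the action chosen for the $j$th letter $?$ in $Y$, and put $w_j=\tau_1\mathsf{go}\cdots\tau_j\mathsf{go}$. The outputs on $Y$ are the words

$$w_j,\qquad w_j\tau_{j+1},\qquad w_j\tau_{j+1}\mathsf{test}\qquad(j\ge0).$$

If all $w_j$ are covered, then $\tau_1\tau_2\cdots$ is a path from $\ell_0$ in the control graph of $M$. Assume from now on that it is such a path. Then $Z_0$ covers all the displayed words, except possibly $w_{j-1}\tau_j\mathsf{test}$ when $\tau_j$ is a decrement.

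An *$(i,j)$-token* is a history, in $Z_0$ or in a specified copy of $Z_1$, that has output $w_j$ and leads to a vertex $(\ell,i)$. The only $(0,j)$-token is $w_j$ itself. For $i\ge1$, the table gives the following description of the $(i,j)$-tokens.

- If $\tau_j$ resets $i$, there are none.
- If $\tau_j$ decrements $i$, they are the words $u\tau_j\mathsf{pay}$, with $u$ an $(i,j-1)$-token, whose last letter is edited to $\mathsf{go}$. The word $w_{j-1}\tau_j\mathsf{test}$ is covered exactly when at least one $(i,j-1)$-token chooses $\mathsf{test}$ instead.
- Otherwise, they are the words $u\tau_j\mathsf{go}$ with $u$ an $(i,j-1)$-token, together with $w_{j-1}\tau_j\mathsf{new}$ if $\tau_j$ increments $i$.

*Necessity:* The numbers of tokens start at $(n,0,\ldots,0)$. In a solution, each decrement of $i$ requires a token of index $i$ and removes at least one. By induction, $\tau_1\cdots\tau_j$ is executable in $M$, and the resulting value of counter $i$ is at least the number of $(i,j)$-tokens.

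*Sufficiency:* Let the strategy on $Y$ follow the run. Keep the $(i,j)$-tokens numbered from 1 to the value of counter $i$, giving each new token the highest number. At a decrement, the highest token outputs $\mathsf{test}$. Every other occurrence of $\mathsf{pay}$ is edited to $\mathsf{go}$. This is an $n$-solution.

Each of these strategies needs to remember only its position in the run, its index $i$, and its number, or else that it has left the run. For a periodic run, this information is finite. ⋄

### B. Encoding by the Given Defensive Function

Since $D$ is not inert, it can merge histories. Since it is not transitive, it can offer a choice to one history and deny it to another. The next lemma records these abilities.

**Lemma 4.** The following objects exist.

(a) Words $\mu_0,\mu_1\in\Sigma^*$ with $\mu_0\to\mu_1$ such that $\mu_0\sharp$ and $\mu_1\sharp$ begin with different letters. In particular, one strategy maps both to $\mu_1\sharp$.

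(b) A letter $\alpha\in\Sigma$, a word $\beta\in\Sigma^*\setminus\{\alpha\}$, a regular set $\Theta\subseteq\Sigma^*\setminus\{\alpha,\beta\}$, and a word $\gamma\in\Theta$, such that $\alpha\not\to\theta$ for all $\theta\in\Theta$. Moreover, some finite-state strategy $h$ satisfies
$$h(\alpha\sharp)=\beta\sharp,\qquad h(\beta\sharp)=\gamma\sharp,\qquad h(\Theta\sharp)\subseteq\Theta\sharp .$$

(c) Words $x,y,z\in\Sigma^*\sharp\Sigma^*\sharp$ with $y\not\to x$, and a strategy that maps both $x$ and $y$ to $z$.

*Proof:* (a) Since $D$ is not inert, some action $o\in D(t)$ does not begin with $t$. Take $\mu_0=t$ and $\mu_1=o$.

(b) If $D$ has an insertion $et\in D(t)$, take $\alpha=t$, $\beta=et$, $\gamma=eet$, and $\Theta=\{e^jt\mid j\ge2\}$. The words in $\Theta$ are too long to be actions. Let $h$ insert $e$ before the first $t$; this also works when $e=t$.

If $D$ has no insertion, there are letters $\alpha$ and $\beta\in D(\alpha)$ and an action $\gamma\in D(\beta)\setminus D(\alpha)$, possibly $\gamma=\varepsilon$. These three words are distinct. Take $\Theta=\{\gamma\}$, and let $h$ edit an initial $\alpha$ to $\beta$ and an initial $\beta$ to $\gamma$.

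(c) Put $(x',y',z')=(\beta,\gamma,\gamma)$ if $\gamma\not\to\beta$, and $(x',y',z')=(\gamma,\alpha,\beta)$ otherwise. In both cases, $x'\to z'$, $y'\to z'$, and $y'\not\to x'$. Take

$$x=\mu_0\sharp x'\sharp,\qquad y=\mu_1\sharp y'\sharp,\qquad z=\mu_1\sharp z'\sharp .$$

Since $x$ and $y$ begin with different letters, their two edits form one strategy. ⋄

Enumerate $\Gamma=\{c_1,\ldots,c_m\}$. For an input letter $\sigma$ of $R$, let $\operatorname{mask}(\sigma)=b_1\sharp\cdots b_m\sharp$, where $b_j=\beta$ if $c_j\in R(\sigma)$ and $b_j=\alpha$ otherwise. Let

$$\operatorname{pick}(c_j)=(\beta\sharp)^{j-1}\gamma\sharp(\beta\sharp)^{m-j}.$$

Since $\alpha\to\beta$, $\beta\to\beta$, $\beta\to\gamma$, and $\alpha\not\to\gamma$, we have

$$\operatorname{mask}(\sigma)\to\operatorname{pick}(c)\iff c\in R(\sigma).\tag{2}$$

For a sufficiently large $r$, assign distinct *names* in $\{\mu_0\sharp,\mu_1\sharp\}^r$ to all input letters $\sigma$ and all pairs $(\sigma,c)$ with $c\in R(\sigma)$. Define injective morphisms by

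$$\operatorname{in}(\sigma)=\operatorname{name}(\sigma)\operatorname{mask}(\sigma),\qquad \operatorname{out}(c)=(\mu_1\sharp)^r\operatorname{pick}(c).$$

Each codeword contains $\nu=r+m$ markers and ends in $\sharp$.

The names of pairs will supply covers for histories that stop inside a codeword. Let $F$ be the set of proper prefixes of all words $\operatorname{name}(\sigma)\operatorname{mask}(\sigma)$ and $\operatorname{name}(\sigma,c)\operatorname{mask}(\sigma)$. Let $F'$ be the set of words over $\Sigma\cup\{\sharp\}$ with fewer than $\nu$ markers. Define the prefix-closed languages

$$\tilde Y=\operatorname{in}(Y)F,\qquad \tilde Z_i=\operatorname{in}(Z_i)F,\qquad \tilde K=\operatorname{out}(\Gamma^*)F'.$$

A *coded $n$-solution* consists of $D$-strategies on $\tilde Y$, on $\tilde Z_0$, and on $n$ copies of $\tilde Z_1$. All their outputs must lie in $\tilde K$, and every output on $\tilde Y$ must be an output on one of the other languages.

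**Lemma 5.** A coded $n$-solution exists if and only if an $n$-solution exists. A finite-state $n$-solution gives a finite-state coded one.

*Proof:* *Necessity:* Let $\tilde g$ be one of the given strategies. The word $\tilde g(\operatorname{in}(u))$ lies in $\tilde K$, has $\nu|u|$ markers, and is empty or ends in $\sharp$. It therefore equals $\operatorname{out}(g(u))$ for a unique word $g(u)$ of length $|u|$. By causality and (2), $g$ is an $R$-strategy.

Let $u\in Y$, and let $\operatorname{in}(v)\xi$, with $\xi\in F$, cover $\operatorname{in}(u)$. Counting markers shows that $|v|=|u|$. The outputs of $\operatorname{in}(v)$ and $\operatorname{in}(u)$ then consist of equally many codewords, and the former is a prefix of the latter. They are thus equal, so $v$ covers $u$.

*Sufficiency:* For each pair $(\sigma,c)$ with $c\in R(\sigma)$, fix an edit witnessing (2). Given an $R$-strategy $g$, proceed as follows after reading $\operatorname{in}(u)$.

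- Edit the next name to $(\mu_1\sharp)^r$ by Lemma 4(a).
- If the name was that of a pair $(\sigma,c)$, apply the edit fixed for this pair to the mask.
- If the name was that of a letter $\sigma$, apply the edit fixed for $(\sigma,c)$, where $g(u\sigma)=g(u)c$. If $u\sigma$ is outside the domain of $g$, use a fixed $c\in R(\sigma)$.

This is causal because the name determines the mask. All outputs lie in $\tilde K$, and finite-state strategies remain finite-state.

Consider $\operatorname{in}(u)\xi\in\tilde Y$, and let $v$ cover $u$. If $\xi$ does not begin with the name of a letter, then $\operatorname{in}(v)\xi$ has the same output. If $\xi=\operatorname{name}(\sigma)\xi'$ and the edit for $(\sigma,c)$ is in use, then $\operatorname{in}(v)\operatorname{name}(\sigma,c)\xi'$ has the same output. ⋄

### B. Choosing the Initial Counter Value

A *triple* $(L_1,N_1,K_1)$ consists of nonempty prefix-closed regular languages with $N_1\subseteq L_1$. A *solution* of it is a $D$-strategy $g$ on $L_1$ with $g(L_1)=g(N_1)\subseteq K_1$. Public $C$-enforceability is the case $K_1=N_1$.

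The second part of the next lemma is the source of undecidability. Deletions let the defender create any finite number of tokens, while a covering requirement stops it from creating infinitely many.

**Lemma 6.** From $M$ one can construct the following triples of subsets of $\Omega$.

1. A triple that has a solution if and only if $M$ has a $0$-run.
2. If $D$ has a deletion, a triple that has a solution if and only if $M$ has an $n$-run for some $n$. A periodic run gives a finite-state solution.

*Proof:* For the first part, take

$$N_1=\operatorname{pref}(\mu_1\cup\mu_0\sharp\flat\tilde Z_0),\quad L_1=N_1\cup\operatorname{pref}(\mu_1\sharp\flat\tilde Y),\quad K_1=\operatorname{pref}(\mu_1\sharp\flat\tilde K).$$

A solution must map both $\mu_0\sharp\flat$ and $\mu_1\sharp\flat$ to $\mu_1\sharp\flat$. Its two residuals after these words form a coded $0$-solution. Conversely, Lemma 4(a) combines a coded $0$-solution into a solution of the triple. Lemmas 3 and 5 now apply.

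For the second part, let $\varepsilon\in D(d)$ and take

$$
\begin{aligned}
N_1&=\operatorname{pref}\big(\mu_1\ \cup\ \mu_0\sharp(\flat\tilde Z_0\cup d^+\flat\tilde Z_1\cup d^*\sharp\beta\sharp)\big),\\
L_1&=N_1\cup\operatorname{pref}\big(\mu_1\sharp(\flat\tilde Y\cup d\sharp\alpha\sharp)\big),\\
K_1&=\operatorname{pref}\big(\mu_1\sharp(\flat\tilde K\cup d\flat\Omega\cup d\sharp\beta\sharp\cup\sharp\gamma\sharp)\big).
\end{aligned}
$$

*Necessity:* A solution $g$ again maps $\mu_0\sharp$ and $\mu_1\sharp$ to $\mu_1\sharp$. By its markers, the output of $\mu_1\sharp d\sharp\alpha\sharp$ is either $\mu_1\sharp d\sharp\beta\sharp$ or $\mu_1\sharp\sharp\gamma\sharp$. The latter is impossible because $\alpha\not\to\gamma$.

A cover of this history has the same markers, so it is $\mu_0\sharp d^j\sharp\beta\sharp$ for some $j$. It follows that $g(\mu_0\sharp d^j)=\mu_1\sharp d$. Consequently, the set

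$$I=\{i\ge1\mid g(\mu_0\sharp d^i)=\mu_1\sharp\}$$

is finite.

An innocent history whose output begins with $\mu_1\sharp\flat$ must begin with $\mu_0\sharp d^i\flat$ for some $i\in I\cup\{0\}$. The residuals after these words and after $\mu_1\sharp\flat$ therefore form a coded $|I|$-solution. By Lemmas 3 and 5, $M$ has an $|I|$-run.

*Sufficiency:* Take a coded $n$-solution, and map both $\mu_0\sharp$ and $\mu_1\sharp$ to $\mu_1\sharp$. In the sequence of $d$'s immediately following $\mu_0\sharp$, keep the $(n+1)$st and delete all others. Complete the strategy as follows.

- After $\mu_1\sharp\flat$, and after $\mu_0\sharp d^i\flat$ for $0\le i\le n$, follow the coded solution.
- After $\mu_0\sharp d^i\sharp$ with $i\le n$, edit $\beta$ to $\gamma$.
- Map $\mu_1\sharp d\sharp\alpha\sharp$ to $\mu_1\sharp d\sharp\beta\sharp$.
- Leave everything else unchanged.

All outputs lie in $K_1$. The histories in $\mu_1\sharp\flat\tilde Y$ are covered by the coded solution. The other revealing histories are prefixes of $\mu_1\sharp d\sharp\alpha\sharp$. Since $\alpha$ is a single letter, they are covered by the corresponding prefixes of $\mu_0\sharp d^{n+1}\sharp\beta\sharp$. The strategy is finite-state if the coded solution is. ⋄

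### D. From a Triple to a System

In Problem 1, the permitted outputs are themselves innocent histories, so they could serve as their own covers, as they do in Theorem 1. We use non-transitivity once more to prevent this.

**Lemma 7.** From a triple $(L_1,N_1,K_1)$ of subsets of $\Omega$, one can construct a triple $(L_2,N_2,N_2)$ of subsets of $\Omega$ that has a solution if and only if the first one does. A finite-state solution of the first gives one of the second.

*Proof:* Let $y^-$ be $y$ without its final $\sharp$. Put

$$
\begin{aligned}
N_2=\operatorname{pref}\big(&\alpha\sharp(\flat N_1\cup\natural x\cup\natural y^-)\\
&\cup\ \beta\sharp(\flat K_1\cup\natural z\cup\sharp x\cup\sharp y^-)\ \cup\ \Theta\sharp\Omega\big),\\
L_2=N_2\ \cup\ &\alpha\sharp\flat L_1\ \cup\ \{\alpha\sharp\natural y,\ \beta\sharp\sharp y\}.
\end{aligned}
$$

*Necessity:* Let $g$ solve the new triple, and let $B=\{\alpha,\beta\}\cup\Theta$. Since its outputs lie in $N_2$, the strategy maps $B\sharp$ into $B\sharp$.

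By Lemma 4(b), $g(\alpha\sharp)\notin\Theta\sharp$. If $g(\alpha\sharp)=\alpha\sharp$, then the output of $\alpha\sharp\natural y$ would have to be $\alpha\sharp\natural x$, contrary to $y\not\to x$. Hence $g(\alpha\sharp)=\beta\sharp$.

Now let $\theta\in B\setminus\{\alpha\}$, and consider the history $\theta\sharp\sharp y\in L_2$. We cannot have $g(\theta\sharp)=\alpha\sharp$, because $\alpha\sharp\sharp\notin N_2$. We cannot have $g(\theta\sharp)=\beta\sharp$, because this would again require $y\to x$. Hence $g(\theta\sharp)\in\Theta\sharp$.

Thus an output begins with $\beta\sharp\flat$ exactly when its history begins with $\alpha\sharp\flat$. The residual of $g$ after $\alpha\sharp\flat$ therefore solves $(L_1,N_1,K_1)$.

*Sufficiency:* Apply $h$ up to the first marker. After $\alpha\sharp\flat$, follow the given solution. After $\alpha\sharp\natural$ and after $\beta\sharp\sharp$, map $x$ and $y$ to $z$. Leave everything else unchanged.

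All outputs lie in $N_2$. Histories in $\alpha\sharp\flat L_1$ have covers in $\alpha\sharp\flat N_1$. The two remaining revealing histories are covered by $\alpha\sharp\natural x$ and $\beta\sharp\sharp x$. ⋄

**Lemma 8.** From a triple $(L_2,N_2,N_2)$ of subsets of $\Omega$, one can construct a system $G$ with observable events $E_o$ that is publicly $C$-enforceable if and only if the triple has a solution. A finite-state solution gives a finite-state strategy for $G$.

*Proof:* To obtain liveness, put $L_3=L_2\top^*$ and $N_3=N_2\top^*$. Since $\top$ is protected, solutions pass between $(L_2,N_2,N_2)$ and $(L_3,N_3,N_3)$ by extension and restriction.

Number the markers $\pi_1,\ldots,\pi_4$. Let $\kappa$ be the injective morphism that fixes $\Sigma$ and has

$$\kappa(\pi_j)=\bullet(\alpha\bullet)^{j-1}\gamma\bullet(\alpha\bullet)^{4-j}.$$

Each marker code begins and ends with $\bullet$ and contains it five times. Since $\alpha\not\to\gamma$, we have $\kappa(\pi_i)\to\kappa(\pi_j)$ only if $i=j$. Let $G$ be the system that Lemma 1 gives for

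$$L=\operatorname{pref}(\kappa(L_3)),\qquad N=\operatorname{pref}(\kappa(N_3)).$$

*Necessity:* Let $g$ be publicly $C$-enforcing. A word of $N$ in which the number of $\bullet$'s is a multiple of five belongs to $\kappa(N_3)$. Hence $g(\kappa(u))=\kappa(g_3(u))$ defines a map $g_3:L_3\to N_3$.

On a letter of $\Sigma$, this map takes an action permitted by $D$. On a marker code, $g$ outputs a word that begins and ends with $\bullet$ and contains it five times. This word must be a marker code, and hence the same one. So $g_3$ is a strategy.

A cover of $\kappa(u)$ has as many $\bullet$'s as $\kappa(u)$ and therefore lies in $\kappa(N_3)$. Thus $g_3$ is a solution.

*Sufficiency:* Given a solution $g_3$, leave marker codes unchanged and follow $g_3$ elsewhere. All outputs lie in $N$, and each history $\kappa(u)$ is covered.

Any other history is $\kappa(u)\xi$, where $\xi$ is a proper prefix of a marker code $\kappa(\pi)$ with $u\pi\in L_3$. Take a cover of $u\pi$ and cut it after its last marker. This gives $v\pi\in N_3$ with $g_3(v)=g_3(u)$. Then $\kappa(v)\xi$ is the required cover. ⋄

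### E. Classification

**Theorem 3.** Let $D$ be a fixed defensive function with at least one protected event.

1. If $D$ is transitive or inert, Problem 1 is decidable in exponential time.
2. If $D$ is neither and has no deletion, Problem 1 is ACKERMANN-complete.
3. If $D$ is neither and has a deletion, Problem 1 is undecidable.

All three statements also hold when only finite-state strategies are allowed. The lower bounds hold for deterministic systems whose only unobservable event is $s$.

*Proof:* Statement 1 follows from Theorem 1.

For statement 2, Theorem 2 gives membership and shows that the finite-state version is the same problem. Hardness follows from Fact 2, the first part of Lemma 6, and Lemmas 7 and 8. These constructions apply a fixed number of standard operations to explicitly given automata, so the reduction is primitive recursive.

For statement 3, start from a two-counter machine $M_0$. Apply Lemma 2, the second part of Lemma 6, and Lemmas 7 and 8. If $M_0$ halts, the resulting system has a finite-state publicly $C$-enforcing strategy. Otherwise, it has no publicly $C$-enforcing strategy at all. Halting of two-counter machines is undecidable [13], so both versions of the problem are undecidable.

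In both reductions, the system comes from Lemma 1 and has the stated form. ⋄

**Corollary 1.** Let $D$ have a protected event.

1. Every $C$-enforceable system is publicly $C$-enforceable if and only if $D$ is transitive.
2. Suppose that $D$ is neither transitive nor inert, and consider the systems that have a finite-state publicly $C$-enforcing strategy. The size of the smallest such strategy has no primitive recursive bound in the size of the system. If $D$ has a deletion, it has no computable bound.

*Proof:* For transitive $D$, the first statement follows from Theorem 1. For any $D$, $C$-enforceability is a safety game on the pairs $([u],[g(u)])$ and is decidable in exponential time. If $D$ is neither transitive nor inert, Theorem 3 therefore separates the two notions.

If $D$ is inert but not transitive, then $tt\in D(t)$ for some $t$. With $\bullet$ protected, take $N=\operatorname{pref}(tt^+\bullet^*)$ and $L=N\cup t\bullet^*$. Doubling the first $t$ is $C$-enforcing. Since $L\ne N$, Theorem 1 rules out public enforcement.

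For the second statement, such a bound would let us decide the finite-state problem by enumeration, as in Step 4 of Theorem 2. The resulting algorithm would contradict Theorem 3. ⋄

**Example 2.** The running example of [2] uses

$$D(a)=\{a,d\},\quad D(b)=\{b\},\quad D(c)=\{c\},\quad D(d)=\{d,cd,\varepsilon\}.$$

Event $b$ is protected, so Problem 1 is undecidable for this defensive function. If the deletion is withdrawn, the problem becomes ACKERMANN-complete. If the insertion is withdrawn as well, $D$ is transitive and exponential time suffices. ⋄

**Remark 1.** The systems given by Lemma 1 have diagnosers with at most $|X|+1$ reachable states. The lower bounds therefore do not come from the cost of state estimation. They also hold for public–private enforcement of current-state opacity by deterministic strategies under the same constraints: take the fully observed automaton in the proof of Lemma 1 and declare its non-innocent states secret.

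## VI. Conclusions

We have classified concealability enforcement by publicly known deterministic strategies for all defensive functions with a protected event. Among these, transitivity is exactly the condition under which knowledge of the strategy never changes enforceability. Apart from the degenerate case of duplications, every failure of transitivity lets innocent histories simulate counters. The problem is then Ackermann-complete without deletions and undecidable with them.

The protected event cannot simply be omitted from the lower bounds: if every event can be deleted, erasing all observations always succeeds. A full classification without a protected event remains open.
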